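# Gradient descent by playback in non-reciprocal linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been argued that local contrastive learning cannot follow the cost gradient in a time-irreversible network unless a supervisor nudges every node. We show that, in stable linear networks, access to the inputs and outputs suffices. The supervisor records the response of the outputs to a pulse and plays it backwards into the same nodes. With all-to-all tunable couplings, the local update is then exactly the cost gradient preconditioned by the controllability Gramian, for any non-reciprocity and dissipation. If the network loses energy only at its outputs, at equal rates, the update is the ordinary gradient for any connectivity. A step takes $3m+1$ runs for $m$ outputs, whatever the number of hidden nodes. We also prove that forward supervision fails on two linear teacher–student problems that playback solves, globally in one case and locally in the other.

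## I. Introduction

Neural circuits, reaction networks and active materials carry signals along directed links and dissipate energy as they do so. Such a system can learn autonomously only if each link adjusts itself using information available at its own location [1]. At equilibrium, contrastive rules achieve this by comparing a free state with one in which the outputs are nudged [2,3]. They rely on reciprocity: the response of a hidden node to the output equals its influence on the output.

Exact physical gradients are also known for the trajectories of reciprocal linear systems [4,5] and of time-reversible Hamiltonian systems [6,7]. Bösch *et al.* [8] unified these constructions. They extended them to non-reciprocal systems in which a known transformation relates the dynamics to its transpose; see also Refs. [9,10] for wave systems. For general non-reciprocal fixed points, the contrastive rule [11] can point uphill. It becomes exact if the dynamics of every non-reciprocal link is modified during the nudged phase [12].

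Stern, Frim, Candás, Liu and Balasubramanian [13] recently formulated a contrastive rule for arbitrary differential equations. They argued that no scalable supervisor can make it descend the gradient once time-reversal symmetry is broken. They proposed instead a *forward supervisor*, which nudges the outputs with the current error. Its updates are asked only to be Probably Approximately Right (PAR), meaning positively aligned with the gradient on average. They left open when this process learns, and whether larger networks help.

Here we keep their rule and change the supervisor. Our *playback supervisor* acts only on inputs and outputs and knows nothing about the hidden nodes. For stable linear networks with all-to-all tunable couplings, it produces exact gradient descent with a task-independent preconditioner. No symmetry is assumed, no hidden trajectory is stored, and no trial change of the weights is made. The result allows nonlinear elements that can be disconnected from the inputs and outputs. It also covers nonlinear networks trained at a single stable fixed point.

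We then address the open question for linear networks in the slow-learning limit. When the input couplings are tuned and the input correlation is a mixture of at least $N$ decaying exponentials, we find a necessary and sufficient condition for the forward supervisor to converge. A random Gaussian network of $N$ nodes meets it with probability at most $2^{-N(N-1)/4}$. When the recurrent couplings are tuned and the order of the teacher exceeds that of the input by at least two, every causal linear filter of the error fails to converge exponentially to a solution from almost every initial condition. Playback converges globally in the first problem and from an open set in the second.

Several ingredients are classical. Reversed playback through one channel is used to focus waves [14] and to apply adjoints in iterative learning control [15]. Gramians, Hankel operators and symmetric realizations come from linear systems theory [16,17]. To our knowledge, their use to make a local rule descend the cost in the hidden couplings of a non-reciprocal network is new.

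## II. Contrastive learning by playback

### A. The local rule and the forward supervisor

Consider $N$ physical degrees of freedom (DOFs) $x$ and tunable DOFs $w$, with

$$\dot x=F(x,w,t)+\eta\,P\,n(t). \tag{1}$$

The force $F$ is smooth in $x$ and $w$. The columns $P_1,\dots,P_m$ of $P$ are the unit vectors of the output nodes, and $y=P^{\top}x$ is the output. The supervisor chooses the nudge $n(t)$. The free trajectory $x^F$ has $\eta=0$, and the clamped trajectory $x^C$ starts from the same state at time $t_0$. The local rule of Ref. [13] is

$$\Delta w_i=\alpha\int dt\;\delta x(t)\cdot\frac{\partial F}{\partial w_i}(x^F(t),w,t),\qquad \delta x=\frac{x^C-x^F}{\eta}. \tag{2}$$

We work in the limit $\eta\to0$, where

$$\delta x(t)=\int_{t_0}^{t}ds\;S(t,s)\,P\,n(s). \tag{3}$$

Here $S$ is the propagator of the dynamics linearized about $x^F$. For linear networks, Eq. (3) is exact at every $\eta$.

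For a cost $C=\int c(y,t)\,dt$, the error is $e=\partial c/\partial y$. The forward supervisor sets $n(t)=-e(t)$.

### B. The playback supervisor

First take a cost $C=c(y(T))$ incurred at the final time, with error $e=\nabla c$. Its gradient is

$$\frac{\partial C}{\partial w_i}=\int_{t_0}^{T}dt\;\lambda(t)\cdot\frac{\partial F}{\partial w_i},\qquad \lambda(t)=S(T,t)^{\top}Pe. \tag{4}$$

The gradient supervisor of Ref. [13] imposes $\delta x=-\lambda$ at every node. The output components of the adjoint $\lambda$, however, involve only $h(t,s)=P^{\top}S(t,s)P$. This is the response of the outputs to their own nudges, which the supervisor can measure. We use these components as the nudge.

**Theorem 1.** *In any system of the form (1), the nudge $n(s)=-h(T,s)^{\top}e$ produces*

$$\delta x(t)=-W(t)\,\lambda(t),\qquad W(t)=\int_{t_0}^{t}ds\;S(t,s)PP^{\top}S(t,s)^{\top}\succeq0 , \tag{5}$$

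*for all $t_0\le t\le T$. For every such $t$, it minimizes $\lambda(t)\cdot\delta x(t)$ among output nudges of no greater energy $\int_{t_0}^t|n|^2ds$.*

*Proof.* For $s\le t$, the composition law $S(T,s)=S(T,t)S(t,s)$ gives
$$n(s)=-P^{\top}S(t,s)^{\top}\lambda(t).$$
Substituting in Eq. (3) gives Eq. (5). Any other nudge $n'$ has $\lambda(t)\cdot\delta x'(t)=-\int_{t_0}^t n\cdot n'\,ds$, so the last claim is the Cauchy–Schwarz inequality. ∎

Causal physics therefore delivers the adjoint to the hidden nodes, multiplied by a positive semidefinite matrix. In general $W$ depends on time and cannot be taken outside the integral in Eq. (2). We now turn to networks where it is constant.

### C. Exact descent in linear networks

Let the network have $p$ input signals $u$ and dynamics

$$\dot x=Ax+Bu+\eta Pn=\Theta\phi+\eta Pn,\qquad \Theta=[A\;\;B],\quad \phi=\begin{pmatrix}x\\u\end{pmatrix}. \tag{6}$$

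We assume that $A$ is stable, meaning that its eigenvalues have negative real parts. It is otherwise arbitrary. Define

$$g(s)=P^{\top}e^{As}B,\qquad h(s)=P^{\top}e^{As}P,\qquad W=\int_0^\infty ds\;e^{As}PP^{\top}e^{A^{\top}s}. \tag{7}$$

The controllability Gramian $W$ is the unique solution of

$$AW+WA^{\top}=-PP^{\top}. \tag{8}$$

We call the network *controllable* if the columns of $P,AP,A^2P,\dots$ span $\mathbb R^N$, which is equivalent to $W\succ0$. We call it *observable* if the same holds for $A^{\top}$. Both properties hold for almost every $A$ [16].

A cost on the outputs of a network started from rest depends on $\Theta$ only through $g$. We write its variation as

$$\delta C=\int_0^\infty ds\;\operatorname{tr}\!\big[\Gamma(s)^{\top}\delta g(s)\big], \tag{9}$$

and assume that $\Gamma$ is bounded. For $C=\int_0^Tc\,dt$, the function $\Gamma(s)=\int_s^T e(t)u(t-s)^{\top}dt$ is the cross-correlation of error and input, and it vanishes for $s>T$. For a stationary task, a time average replaces the integral. Below, $\Gamma_j$ and $h_j$ denote $j$th rows.

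One learning step has three stages, during which the weights are held fixed.

1. **Record the task.** Run the network once and compute $\Gamma$ from its inputs and errors.
2. **Record the outputs.** With the network at rest, pulse each output in turn and record $h$.
3. **Play back.** For each output $j$, run a free and a clamped trajectory from rest in the distant past until $t=0$, with input and nudge
$$u^{(j)}(t)=\Gamma_j(-t)^{\top},\qquad n^{(j)}(t)=-h_j(-t)^{\top}. \tag{10}$$
Add the $m$ updates given by Eq. (2).

This takes $3m+1$ runs. The supervisor handles only input and output signals.

**Theorem 2.** *For every stable network (6), every differentiable parametrization $\Theta(w)$ and every cost obeying Eq. (9), playback gives*

$$\Delta w_i=-\alpha\operatorname{tr}\!\Big[\Big(\frac{\partial\Theta}{\partial w_i}\Big)^{\!\top}W\,\nabla_\Theta C\Big]. \tag{11}$$

*(a) All-to-all couplings. If the tunable DOFs form a matrix $w$ consisting of whole columns of $\Theta$, then*

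$$\Delta w=-\alpha\,W\,\nabla_wC. \tag{12}$$

*The update never has negative overlap with $-\nabla_wC$. In a controllable network, the overlap is positive unless $\nabla_wC=0$.*

*(b) Loss only at the outputs. If $A+A^{\top}=-\beta PP^{\top}$ with $\beta>0$, then $\Delta w=-(\alpha/\beta)\nabla_wC$, for any connectivity and any choice of tunable DOFs.*

*Proof.* In the $j$th free run, the final value of output $j$ is
$$y_j^{(j)}(0)=\int_0^\infty g_j(s)\Gamma_j(s)^{\top}ds .$$
Summing over $j$ gives $\int\operatorname{tr}[\Gamma^{\top}g]\,ds$. By Eq. (9), this sum has the same gradient as $C$ when the drives $u^{(j)}$ are held fixed. The input in Eq. (10) has thus converted the task into final-time costs.

A change $\delta\Theta$ shifts the final state by $\int_{-\infty}^0e^{-At}\,\delta\Theta\,\phi^{(j)}(t)\,dt$. Hence

$$\nabla_\Theta C=\sum_j\int_{-\infty}^0dt\;\lambda^{(j)}(t)\,\phi^{(j)}(t)^{\top},\qquad \lambda^{(j)}(t)=e^{-A^{\top}t}P_j. \tag{13}$$

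These integrals converge because $\phi^{(j)}$ is bounded and $A$ is stable.

The nudge in Eq. (10) equals $-P^{\top}\lambda^{(j)}(t)$, and $\lambda^{(j)}(t-s)=e^{A^{\top}s}\lambda^{(j)}(t)$. Therefore

$$\delta x^{(j)}(t)=-\int_0^\infty ds\;e^{As}PP^{\top}\lambda^{(j)}(t-s)=-W\lambda^{(j)}(t). \tag{14}$$

Insert this and $\partial F/\partial w_i=(\partial\Theta/\partial w_i)\phi$ in Eq. (2), sum over $j$, and use Eq. (13). The result is Eq. (11).

Part (a) follows because $W$ acts separately on each column. In part (b), $I/\beta$ solves Eq. (8), so $W=I/\beta$. ∎

In the slow-learning limit, with learning time $\tau$, part (a) gives

$$\frac{dC}{d\tau}=-\|\nabla_wC\|_W^2\le0,\qquad \|X\|_W^2\equiv\operatorname{tr}(X^{\top}WX), \tag{15}$$

for as long as $A$ remains stable. On controllable networks this is gradient flow in the metric $W^{-1}$, with the same stationary points as ordinary gradient descent. The metric does not depend on the task, so updates for different examples add up to the update for their total cost.

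The distant past is only a convenience. Suppose $\|e^{As}\|\le Ke^{-\kappa s}$, the task lasts a time $T$, and playback starts at $-L\le-T$. The free runs are then unchanged. The part of the integral omitted from Eq. (14) is $e^{A(L+t)}We^{A^{\top}L}P_j$, whose norm is at most $K^4e^{-\kappa L}/(2\kappa)$. The required duration is therefore set by $T$ and the relaxation time.

### D. Nonlinear elements

Theorem 2 extends to two nonlinear settings.

*Nonlinear feedback.* Let the inputs be generated by $u=\psi(y,t)$, with $\psi$ smooth, and suppose the trajectory exists on $[0,T]$. The closed loop may be oscillatory or chaotic, since only $A$ must be stable. Assume that the supervisor knows $\psi$ and can disconnect it after the task run.

With $D=\partial\psi/\partial y$, varying the convolution $y=g*u$ gives $\delta y=\delta g*u+g*(D\,\delta y)$. Let $\tilde e$ solve the Volterra equation

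$$\tilde e(t)=e(t)+D(t)^{\top}\int_t^Tdt'\;g(t'-t)^{\top}\tilde e(t'). \tag{16}$$

Then $\delta C=\int e\cdot\delta y\,dt=\int\tilde e\cdot(\delta g*u)\,dt$. So Eq. (9) holds with $\tilde e$ in place of $e$, and Theorem 2 applies. Recording $g$ takes $p$ more pulses. Equation (16) involves no hidden node.

*A nonlinear fixed point.* Let $F=f(x)+w\,\varphi(x)$, with every entry of the matrix $w$ tunable. Suppose the network rests at a fixed point $x^*$ with stable Jacobian $A$, and let $C=c(P^{\top}x^*)$. Implicit differentiation gives
$$\nabla_wC=-(A^{\top})^{-1}Pe\,\varphi(x^*)^{\top}=\int_{-\infty}^0dt\;e^{-A^{\top}t}Pe\,\varphi(x^*)^{\top}.$$
By Eq. (14), the nudge $n(t)=-h(-t)^{\top}e$ again yields Eq. (12). Different fixed points have different Gramians, so this guarantee applies to one input pattern at a time.

## III. Demonstrations

We now compare supervisors analytically on two problems. Both have one input, one output, a stationary zero-mean drive, and cost $C=\frac12\langle e^2\rangle$, where $e=y-y^*$. We take the slow-learning limit, in which the weights follow the mean update.

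### A. Tunable input couplings

Fix a stable, controllable and observable $A$, and tune the vector $B=b$. The target is the output of the same network with couplings $b^*$. The input has a continuous autocorrelation $\rho(t)$.

The cost is the convex quadratic $C=\frac12(b-b^*)^{\top}Q(b-b^*)$. Under the forward supervisor, $db/d\tau=\langle\delta x\,u\rangle=-M(b-b^*)$. Substituting the linear responses gives

$$Q=\iint_0^\infty e^{A^{\top}s}PP^{\top}e^{As'}\rho(s-s')\,ds\,ds',\qquad M=\iint_0^\infty e^{As}PP^{\top}e^{As'}\rho(s+s')\,ds\,ds'. \tag{17}$$

The two matrices differ in the transpose and in the sign between the lags. The gradient correlates an error with earlier inputs, whereas the forward supervisor correlates it with later ones.

A function on $[0,\infty)$ is *completely monotone* if it equals $\int e^{-\gamma t}d\pi(\gamma)$ for a finite positive measure $\pi$ on $[0,\infty)$.

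**Theorem 3.** *In this setting:*

*(a) Playback drives $C$ to zero exponentially, from every initial condition and for every $\rho$.*

*(b) Let $\rho(t)=\int e^{-\gamma|t|}d\pi(\gamma)$, where $\pi$ is a finite positive measure on $(0,\infty)$ with at least $N$ points in its support. If $h$ is completely monotone, the forward supervisor converges from every initial condition. Otherwise $C$ grows exponentially from almost every initial condition.*

*(c) In (b), suppose $A$ has simple eigenvalues $a_l$, and write $h(t)=\sum_l\theta_le^{a_lt}$. The number of unstable learning modes equals the number of complex-conjugate pairs of eigenvalues plus the number of real $a_l$ with $\theta_l<0$.*

The proof is in Appendix A. Reciprocal networks have completely monotone $h$. A single oscillatory mode, however, is enough for divergence. For example, take the first node as the output and

$$A=\begin{pmatrix}-1&\sigma\\-\sigma&-1\end{pmatrix},\qquad h(t)=e^{-t}\cos\sigma t,\qquad W=\frac{1}{4(1+\sigma^2)}\begin{pmatrix}2+\sigma^2&-\sigma\\-\sigma&\sigma^2\end{pmatrix}. \tag{18}$$

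For every $\sigma\neq0$, the forward supervisor has one unstable mode, while $W\succ0$.

Larger networks do not help. Take $\rho(t)=1/(1+|t|)$, for which $d\pi=e^{-\gamma}d\gamma$. Let $A=-I+\sigma G/\sqrt N$, where $0<\sigma<1$ and $G$ has independent standard Gaussian entries. Almost surely $A$ is controllable and observable and has simple eigenvalues. It is stable with probability tending to one [18], and playback then succeeds.

The forward supervisor can succeed only if every eigenvalue of $G$ is real, which has probability $2^{-N(N-1)/4}$ [19]. The expected number of real eigenvalues is asymptotic to $\sqrt{2N/\pi}$ [20]. With probability tending to one, at least $(\frac12-o(1))N$ learning modes are therefore unstable. Their growth rates can be small, so divergence may follow a long period of improvement.

### B. Tunable recurrent couplings

Now let the input enter a single node other than the output, so that $B$ is a unit vector with $P^{\top}B=0$. We tune all $N^2$ entries of $A$.

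The input has *order* $d$. It is either white noise ($d=0$) or a linear function, of nonzero variance, of a $d$-dimensional stable Ornstein–Uhlenbeck process $v$.

The teacher has *order* $k$. It is a nonzero stable filter whose transfer function, in lowest terms, is $\hat g^*=q^*/\chi^*$ with $\chi^*$ monic of degree $k$. We assume $\deg q^*\le k-2$, which is necessary for a network with $P^{\top}B=0$ to reproduce it. A *solution* is a stable $A$ with $C=0$.

We call a supervisor *causal* if it leaves the input unchanged and produces

$$\delta x(t)=\int_{[0,\infty)}\nu_A(ds)\;e(t-s). \tag{19}$$

Here $\nu_A$ is a finite $\mathbb R^N$-valued measure, twice continuously differentiable in $A$ in the total-variation norm. It is defined on an open set of stable matrices, and convergence is understood within that set.

The forward supervisor has $\nu_A(ds)=-e^{As}P\,ds$. The class also contains output clamping, when the clamped network is stable. It even contains supervisors that know $A$ and nudge every node.

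**Theorem 4.** *Let $\mathcal B$ be the set of initial couplings from which $A(\tau)$ converges exponentially fast to a solution.*

*(a) If $k\ge d+2$, then $\mathcal B$ has Lebesgue measure zero, for every $N$ and every causal supervisor.*

*(b) Under playback, $\mathcal B$ contains a nonempty open set, for every $N\ge k$ and every $d$.*

The proofs are in Appendices B and C. The reason for (a) is that the future depends on the past only through the present state $Z=(x,v)$. A causal supervisor therefore senses the error only through the $N+d$ numbers $\langle eZ\rangle$. Learning stops when these vanish, whatever the remaining cost. Matching the teacher imposes $N+k-1$ conditions, so each added node raises both counts by one and the deficit remains.

For white input, with simple eigenvalues that are all excited, $\langle eZ\rangle=0$ says that $\hat g-\hat g^*$ vanishes at the points $-a_l$. These are half of the classical conditions for optimal rational approximation [21]. The other half, on the derivatives at the same points, go unenforced. False convergence of a related simplified rule is known in adaptive filtering [22].

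Theorem 4 is consistent with the linear examples of Ref. [13]. Those are trained on a single sinusoid, which lies outside the class of inputs considered here.

## IV. Gradient alignment

The playback update differs from the ordinary gradient by the factor $W$. This factor is intrinsic to supervision through the outputs, in two senses.

**Proposition 5.** *Consider a stable network (6).*

*(a) Let the network be observable, with one output, and let $\lambda(t)=e^{-A^{\top}t}P$. If an output nudge produces $\delta x=-\Pi\lambda$ throughout a time interval, with $\Pi$ constant and symmetric, then $\Pi$ is a multiple of $W$.*

*(b) Let whole columns of $\Theta$ be tunable. A run with any input and any output nudge of energy $E=\int|n|^2dt$ changes the cost, to first order in $\alpha$, by at most $\alpha\,\|\nabla_wC\|_W\sqrt E\int|\phi|\,dt$.*

*Proof.* (a) The equation of motion for $\delta x$ gives $(A\Pi+\Pi A^{\top})\lambda(t)=Pn(t)$. By observability, the vectors $\lambda(t)$ on any interval span $\mathbb R^N$. The symmetric matrix $A\Pi+\Pi A^{\top}$ thus has its range in the span of $P$, so it is a multiple of $PP^{\top}$. The claim follows from the uniqueness of the solution of Eq. (8).

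(b) Equation (3) and the Cauchy–Schwarz inequality give $|\xi\cdot\delta x(t)|\le(E\,\xi^{\top}W\xi)^{1/2}$ for every vector $\xi$. Take $\xi=(\nabla_wC)\phi(t)$, with $\phi$ restricted to the tunable columns. Then $\xi^{\top}W\xi\le\|\nabla_wC\|_W^2|\phi|^2$, and integrating over $t$ gives the bound. ∎

By (b), wherever playback is slow, so is every output supervisor that uses bounded signals. By (a), one output can reproduce the trajectory $\delta x=-\lambda$ of the gradient supervisor exactly when $A+A^{\top}\propto PP^{\top}$. The obstruction in linear networks is therefore dissipation or gain away from the output. The condition places no restriction on the antisymmetric part of $A$.

Finally, positive alignment on average over initial conditions does not imply learning. In the setting of Theorem 3(b), draw $b-b^*$ from an isotropic Gaussian. The mean overlap of the forward and gradient updates is proportional to $\operatorname{tr}(QM)$. For the network (18) at $\sigma=0$, both $Q$ and $M$ are positive multiples of $PP^{\top}$. The mean overlap therefore stays positive for small $\sigma\ne0$, although the cost diverges almost surely.

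## V. Discussion

A stable linear network with all-to-all tunable couplings needs neither reciprocity nor reversibility to descend a gradient with a local rule. It is enough to reverse the records kept at its inputs and outputs. Earlier constructions use a known transformation between the dynamics and its transpose [8]. Equation (8) relaxes this to a relation that holds up to a force on the outputs, which the supervisor can supply. Its solution exists for every stable network, and the supervisor does not need to know it, because it is positive semidefinite.

The guarantees have limits. The number of runs per step is independent of $N$, but the training time need not be. Since $\operatorname{tr}W\le mK^2/(2\kappa)$, most directions learn slowly in a large, strongly damped network with few outputs. In the lossless case $W$ is perfectly conditioned, but $\operatorname{tr}A=-\beta m/2$ forces a relaxation time of at least $2N/(\beta m)$. Theorem 4(a) does not exclude convergence slower than exponential, and Theorem 4(b) is local.

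We have not proved descent for sparse networks with hidden dissipation, or for trajectory tasks with nonlinear hidden nodes. Theorem 1 holds in both cases and identifies what remains to be controlled. In the first, $W$ mixes tunable couplings with absent ones. In the second, it varies along the trajectory. Finding architectures that keep these effects small is a natural next step.

## Appendix A: Spectrum of the forward supervisor

We prove Theorem 3.

**(a)** By Theorem 2, playback gives $db/d\tau=-WQ(b-b^*)$. In the variable $W^{-1/2}(b-b^*)$, this is ordinary gradient flow of the positive semidefinite quadratic form $W^{1/2}QW^{1/2}$. The value of such a form decays exponentially along its gradient flow.

**(b)** Define two maps from $\mathbb R^N$ to $L^2(0,\infty)$:
$$(\mathcal O\xi)(s)=P^{\top}e^{As}\xi,\qquad(\mathcal K\xi)(s)=P^{\top}e^{A^{\top}s}\xi .$$
Observability and controllability make them injective, so their adjoints are surjective.

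The Hankel operator $H=\mathcal O\mathcal K^{\dagger}$ has the symmetric kernel $h(s+s')$, so $\mathcal O\mathcal K^\dagger=\mathcal K\mathcal O^\dagger$. Hence $\mathcal O$ and $\mathcal K$ have the same range, and $\mathcal K=\mathcal O\Sigma$ for an invertible matrix $\Sigma$. Substituting back shows that $\Sigma=\Sigma^{\top}$. We obtain

$$e^{As}P=\Sigma\,e^{A^{\top}s}P,\qquad H=\mathcal O\,\Sigma\,\mathcal O^{\dagger}. \tag{A1}$$

In particular, $\Sigma$ and $H$ have the same number of negative eigenvalues.

Let $R_\gamma=(\gamma-A)^{-1}$. Equations (17) and (A1) give

$$M=\int d\pi(\gamma)\,R_\gamma PP^{\top}R_\gamma=\Sigma Y,\qquad Y=\int d\pi(\gamma)\,R_\gamma^{\top}PP^{\top}R_\gamma . \tag{A2}$$

For $\xi\ne0$, the rational function $\gamma\mapsto P^{\top}R_\gamma\xi$ is nonzero by observability and has at most $N-1$ zeros. Since $\pi$ has at least $N$ support points, $Y\succ0$. Also $Q\succ0$, because the input spectrum is positive at every frequency.

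Thus $M$ is similar to the symmetric matrix $Y^{1/2}\Sigma Y^{1/2}$. It is diagonalizable with real nonzero eigenvalues. By Sylvester's law of inertia, it has as many negative eigenvalues as $H$. If there are none, $b\to b^*$. Otherwise $|b-b^*|$, and with it $C$, grows exponentially for all initial conditions outside a proper affine subspace.

It remains to apply the Bernstein–Widder theorem [23]. It states that a bounded continuous function $h$ on $[0,\infty)$ is completely monotone if and only if the kernel $h(s+s')$ is positive semidefinite.

**(c)** Every $\theta_l$ is nonzero, by controllability and observability. For real $f$,
$$\langle f,Hf\rangle=\sum_l\theta_l\Big(\int_0^\infty e^{a_ls}f(s)\,ds\Big)^2 .$$
The real and imaginary parts of these integrals provide $N$ independent real functionals of $f$. A real eigenvalue contributes one square, with the sign of $\theta_l$. A conjugate pair contributes $2\operatorname{Re}(\theta_l\zeta^2)$ in a complex variable $\zeta$, which has one positive and one negative square. ∎

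## Appendix B: Causal supervisors

We prove Theorem 4(a). Write the learning dynamics as $dA/d\tau=V(A)=\langle\delta x\,x^{\top}\rangle$.

**Step 1: the update has low rank.** The state $Z=(x,v)\in\mathbb R^{N+d}$ obeys a linear stochastic equation with a stable drift matrix $\mathcal A$. The error at time $t-s$ is independent of later noise. Hence

$$\langle e(t-s)Z(t)\rangle=e^{\mathcal As}r\quad(s\ge0),\qquad r(A)=\langle e(t)Z(t)\rangle. \tag{B1}$$

By Eq. (19), $V(A)=\Lambda(A)\,r(A)$, where $\Lambda(A)$ is a linear map. Both factors are $C^2$ in $A$. At a solution $r=0$, so $V=0$ and the derivative $DV=\Lambda\,Dr$ has rank at most $N+d$.

**Step 2: the dimension of the solution set.** Expand $\hat g^*(z)=\sum_{l\ge0}c_lz^{-l-1}$. The input spectrum is positive at almost every frequency. A stable $A$ is therefore a solution exactly when $P^{\top}A^lB=c_l$ for all $l$.

For a solution, put $v_l=A^lB$ and let $j$ be the dimension of their span. Then $v_0,\dots,v_{j-1}$ are independent, and $\mu(A)B=0$ for a monic polynomial $\mu$ of degree $j$. It follows that $\mu\hat g^*$ is a polynomial, so $\chi^*$ divides $\mu$. In particular, there are no solutions if $N<k$.

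Complete $v_0,\dots,v_{j-1}$ to a basis using $N-j$ coordinate vectors. Then $A$ is a smooth function of the following data:

- the vectors $v_1,\dots,v_{j-1}$, whose output components are prescribed, giving $(j-1)(N-1)$ parameters;
- the monic polynomial $\mu/\chi^*$, giving $j-k$ parameters;
- the images under $A$ of the added basis vectors, giving $(N-j)N$ parameters.

Conversely, any stable $A$ built from such data is a solution. The sequences $P^{\top}A^lB$ and $c_l$ agree for $l<j$ and obey the same recurrence, given by $\mu$.

For every $j$, the number of parameters is
$$D_0=N^2-N-k+1 .$$
The solutions thus form a finite union of images of smooth maps $\Psi$ defined on open subsets of $\mathbb R^{D_0}$. When $k\ge d+2$, we have $D_0+N+d<N^2$.

**Step 3: exponentially convergent trajectories.** We use the Lyapunov–Perron argument. Fix one map $\Psi$, a rational $\beta>0$, and a parameter $\vartheta_0$ for which $J=DV(\Psi(\vartheta_0))$ has no eigenvalue of real part $-\beta$.

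Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $J$ for real parts below and above $-\beta$. Since $J$ is invertible on the range of $\Pi_-$, Step 1 gives $\operatorname{rank}\Pi_-\le N+d$. Define
$$\mathcal R(\vartheta,\zeta)=V(\Psi(\vartheta)+\zeta)-J\zeta,\qquad\|\zeta\|_\beta=\sup_{\tau\ge0}e^{\beta\tau}|\zeta(\tau)| .$$

Suppose $\Psi(\vartheta)+\zeta(\tau)$ is a trajectory with $\|\zeta\|_\beta$ small. Variation of constants, forward from $0$ for $\Pi_-\zeta$ and backward from infinity for $\Pi_+\zeta$, gives

$$\zeta(\tau)=e^{J\tau}\xi+\int_0^\tau e^{J(\tau-s)}\Pi_-\mathcal R\,ds-\int_\tau^\infty e^{J(\tau-s)}\Pi_+\mathcal R\,ds , \tag{B2}$$

where $\xi=\Pi_-\zeta(0)$. Both integral operators are bounded in $\|\cdot\|_\beta$.

Because $V$ is $C^2$ and $\mathcal R(\vartheta,0)=0$, near $(\vartheta_0,0)$ we have
$$|\mathcal R(\vartheta,\zeta)-\mathcal R(\vartheta',\zeta')|\le\epsilon|\zeta-\zeta'|+\text{const}\,|\vartheta-\vartheta'|\,|\zeta'| ,$$
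with $\epsilon$ arbitrarily small on a small enough neighborhood. Subtracting two copies of Eq. (B2) then yields
$$\|\zeta-\zeta'\|_\beta\le\text{const}\,\big(|\vartheta-\vartheta'|+|\xi-\xi'|\big).$$
The initial points of these trajectories are therefore a Lipschitz image of a subset of $\mathbb R^{D_0+N+d}$. They form a null set in $\mathbb R^{N^2}$.

For each $\Psi$ and each rational $\beta$, countably many such neighborhoods cover the admissible $\vartheta_0$. Now take any trajectory converging exponentially to a solution. Choose a rational $\beta$ below its rate, with $-\beta$ different from the real parts of the eigenvalues at its limit. At some integer time, the trajectory lies in one of our countably many null sets. The flow over an integer time is a $C^1$ diffeomorphism onto its image, so the preimages of these sets are also null. ∎

## Appendix C: Convergence of playback

We prove Theorem 4(b).

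**Step 1: a controllable solution exists.** Choose a stable monic polynomial $\mu$ of degree $N$ divisible by $\chi^*$. Let $A_0$ be its companion matrix and $b_0$ a cyclic vector. Define a linear functional $\ell$ by $\ell(A_0^lb_0)=c_l$ for $l<N$. The recurrence extends this identity to all $l$. Moreover $\ell(b_0)=c_0=0$, and $\ell\neq0$ because the teacher is nonzero.

The cyclic vectors of $A_0$ form a dense open cone, so there is a cyclic $b_1$ with $\ell(b_1)=1$. Choose a basis that assigns $b_1$ to the output node and $b_0$ to the input node, and whose members other than $b_1$ span $\ker\ell$. In this basis $B=b_0$, $P=b_1$ and $\ell=P^{\top}$. Thus $A_0$ is a solution, $B$ is cyclic for it, and $W(A_0)\succ0$.

**Step 2: the gradient controls the cost near $A_0$.** Let $\chi$ be the characteristic polynomial of $A$. By the construction in Appendix B with $j=N$, the data $(v_1,\dots,v_{N-1},\chi)$ are smooth coordinates near $A_0$.

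Write $\hat g=q/\chi$. For fixed $\chi$, the $N-1$ coefficients of $q$ are related to $P^{\top}v_1,\dots,P^{\top}v_{N-1}$ by a triangular map with unit diagonal. We may therefore use them as coordinates in place of these components.

The coefficient vector $\varepsilon$ of the polynomial $q\chi^*-q^*\chi$ is affine in the new coordinates and vanishes at $A_0$. It equals $L\xi$, where $\xi$ is the coordinate displacement from $A_0$ and $L$ is a constant matrix. With $\Phi$ the input spectrum,

$$C=\frac1{4\pi}\int d\omega\;\Phi(\omega)\left|\frac{q\chi^*-q^*\chi}{\chi\chi^*}(i\omega)\right|^2=\tfrac12\,\varepsilon^{\top}\mathcal G(\chi)\,\varepsilon , \tag{C1}$$

where $\mathcal G$ is smooth and positive definite.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $\ker L$. Near $A_0$, the cost is bounded above and below by positive multiples of $|\xi_\perp|^2$. Furthermore,
$$|\nabla_\xi C|=O(|\xi_\perp|),\qquad \xi_\perp\cdot\nabla_\xi C=2C+O(|\xi_\perp|^3).$$
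Hence $|\nabla C|$ is bounded above and below by positive multiples of $\sqrt C$. The same holds in the original coordinates.

**Step 3: convergence.** On a small ball around $A_0$, the matrix $W$ is bounded and uniformly positive definite. Equations (12) and (15) then give
$$\frac{dC}{d\tau}\le-\kappa_1C,\qquad\Big|\frac{dA}{d\tau}\Big|\le\kappa_2\sqrt C ,$$
with $\kappa_1,\kappa_2>0$. While it remains in the ball, a trajectory travels a distance of at most $2\kappa_2\sqrt{C(0)}/\kappa_1$. Every trajectory starting close enough to $A_0$ therefore stays in the ball and converges exponentially to a solution. ∎

## References

[1] M. Stern and A. Murugan, Annu. Rev. Condens. Matter Phys. **14**, 417 (2023).

[2] B. Scellier and Y. Bengio, Front. Comput. Neurosci. **11**, 24 (2017).

[3] M. Stern, D. Hexner, J. W. Rocks, and A. J. Liu, Phys. Rev. X **11**, 021045 (2021).

[4] M. Hermans, M. Burm, T. Van Vaerenbergh, J. Dambre, and P. Bienstman, Nat. Commun. **6**, 6729 (2015).

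[5] M. Berneman and D. Hexner, arXiv:2506.20402 (2025).

[6] V. López-Pastor and F. Marquardt, Phys. Rev. X **13**, 031020 (2023).

[7] G. Pourcel and M. Ernoult, arXiv:2506.05259 (2025).

[8] C. Bösch, Y. Gediz, C. C. Wanjura, and H. E. Türeci, *Unifying physical backpropagation*, arXiv:2608.11585 (2026).

[9] C. Li, R. Li, J. Che, C.-Z. Wang, and L. Huang, *Symmetry-driven in-situ physical adjoint computing beyond reciprocity*, arXiv:2610.34637 (2026).

[10] L. J. Fernández-Alcázar, J. Guillamon, K. Joshi, and T. Kottos, *Physical adjoint learning in wave systems with asymmetric couplings*, arXiv:2610.34815 (2026).

[11] B. Scellier, A. Goyal, J. Binas, T. Mesnard, and Y. Bengio, arXiv:1808.04873 (2018).

[12] A. E. Scurria, D. Vanden Abeele, B. M. Mognetti, and S. Massar, *Equilibrium propagation for non-conservative systems*, arXiv:2602.03670 (2026).

[13] M. Stern, A. G. Frim, R. Candás, A. J. Liu, and V. Balasubramanian, *Contrastive learning in tunable dynamical systems*, arXiv:2603.26969 (2026).

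[14] C. Draeger and M. Fink, Phys. Rev. Lett. **79**, 407 (1997).

[15] Y. Ye and D. Wang, J. Dyn. Syst. Meas. Control **127**, 133 (2005).

[16] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems* (SIAM, 2005).

[17] J. C. Willems, Arch. Ration. Mech. Anal. **45**, 352 (1972).

[18] S. Geman, Ann. Probab. **14**, 1318 (1986).

[19] A. Edelman, J. Multivariate Anal. **60**, 203 (1997).

[20] A. Edelman, E. Kostlan, and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[21] L. Meier and D. G. Luenberger, IEEE Trans. Autom. Control **12**, 585 (1967).

[22] C. R. Johnson and M. G. Larimore, Proc. IEEE **65**, 1399 (1977).

[23] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups* (Springer, 1984), Ch. 4.
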